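# Uniqueness and Nonuniqueness of Minimizers for the Polar Projection Problem and Meyer's Image Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem $\inf\{s(f-v)+s^*(v)\}$, where $s$ is a semi-norm and $s^*$ is its Legendre transform. Awi and Gupta characterized uniqueness of the minimizer for polygonal norms in the plane. They conjectured that their criterion extends to higher dimensions, and that uniqueness holds for the discrete total variation.

For polyhedral norms in any dimension, we give an exact formula for the largest dimension of the set of minimizers. Both implications of the planar criterion fail in every dimension at least three, and deciding uniqueness is coNP-complete. In contrast, every norm on $\mathbb R^n$ gives uniqueness for almost every scalar product.

For the total variation of $N\times N$ images, we prove that uniqueness holds for all data exactly when $N\le2$, and that almost every choice of pixel weights restores it. In the continuous problem, uniqueness fails on every domain.

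## 1. Introduction

Meyer [10] proposed to split an image $f$ into a geometric part $u$, measured by the total variation $J$, and a texture $v$, measured by the polar of $J$. Aujol, Aubert, Blanc-Féraud and Chambolle [2] approached this model through the functional
$$F_{\lambda,\mu}(u,v)=J(u)+J^*(v/\mu)+\frac1{2\lambda}\|f-u-v\|_{L^2}^2 .$$
Letting $\lambda\to0$ and scaling $\mu$ to $1$ gives the case $s=J$ of the problem
$$\inf\{s(f-v)+s^*(v):v\in\mathcal X\},\tag{1}$$
where $s$ is a semi-norm on a Hilbert space $\mathcal X$. Awi and Gupta [3] state uniqueness as an open problem both for $J$ and for its discretization $J_d$, and they conjecture from experiments that it holds for $J_d$. For Meyer's penalized model, in which the norm of $v$ is not prescribed, see [7, 9].

When $s$ is a norm with unit ball $B$, Problem (1) projects $f$, in that norm, onto the polar of $B$. The main theorem of [3, Theorem 4.8] treats polygons. It says that the minimizer is unique for all $f$ if and only if the set
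$$W=\{(x_1,x_2,x_3)\text{ vertices of }B:\ x_2\ne x_3,\ [x_2,x_3]\subset\partial B,\ x_1\cdot(x_2-x_3)=0\}$$
is empty. An extension to higher dimensions is conjectured in [3, Remark 4.9].

When $B$ is a linear image of the $l^1$ ball, Problem (1) is the Dantzig selector with an invertible design. For that estimator, Dicker and Lin [4] gave a rank condition that guarantees uniqueness, together with a partial converse. They also showed that the condition holds for almost every design.

In Theorem 4.1 we determine, for every polyhedral norm, the largest dimension of the set of minimizers. It is the maximum of $\dim F-\dim G$ over the pairs of faces of $B$ such that $G$ contains an outer normal along $F$. In the plane this recovers the theorem of [3]. Theorem 4.4 shows that $W=\emptyset$ is neither necessary nor sufficient in any higher dimension. By Theorem 4.5, no criterion checkable in polynomial time from the vertices can replace it unless $\mathrm P=\mathrm{NP}$. Theorem 4.7 proves uniqueness for almost every scalar product, for arbitrary norms.

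We then answer both questions about the total variation. By Theorem 5.2, uniqueness for $J_d$ fails exactly when $N\ge3$. It fails on an open set of images when $N\ge4$, and the largest dimension of the set of minimizers is of order $N^2$. Theorem 5.3 shows that arbitrarily small changes in the pixel weights restore uniqueness. Finally, Theorem 5.4 gives an infinite-dimensional set of minimizers for $J$ on any domain.

## 2. Definitions and Notations

**Convex analysis.**

(i) A semi-norm $s$ may take the value $+\infty$, but is assumed finite when $\dim\mathcal X<\infty$. Its Legendre transform is $0$ on
$$D=\{v:\langle v,u\rangle\le s(u)\text{ for all }u\}$$
and $+\infty$ elsewhere. In finite dimensions, $D$ is compact and convex, and $s$ is its support function.

(ii) The set of minimizers of (1) is $S(f)$. In finite dimensions it is nonempty and convex, and we put $\Delta(s)=\max_f\dim S(f)$. Uniqueness for all $f$ means $\Delta(s)=0$.

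(iii) For a convex set $A$, we write $\operatorname{ri}A$ for its relative interior and $\operatorname{dir}A=\operatorname{span}(A-A)$. Faces of polytopes are nonempty and proper. The function $1_A$ equals $1$ on $A$ and $0$ elsewhere.

(iv) For $a\in\mathcal X$, let $D(a)=\{v\in D:\langle a,v\rangle=s(a)\}$. For $a\in D$, let
$$C(a)=\{u:\langle a,u\rangle=s(u)\},\qquad L(a)=\operatorname{dir}D(a)\cap\operatorname{span}C(a).$$
The set $C(a)$ is a convex cone, and $\operatorname{dir}D(a)\subset a^\perp$.

**Images.**

(i) For an open set $\Omega\subset\mathbb R^n$ and $u\in L^2(\Omega)$,
$$J(u)=\sup\Big\{\int_\Omega u\operatorname{div}z: z\in C_c^\infty(\Omega;\mathbb R^n),\ |z|\le1\Big\}.$$

(ii) The space $X=\mathbb R^{N\times N}$ has its usual scalar product. The space $Y$ consists of the fields $p=(p^1,p^2)\in X\times X$ with $p^1_{N,j}=p^2_{i,N}=0$. The gradient $\nabla:X\to Y$ is
$$(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$
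where a difference that leaves the grid is zero. Its adjoint is
$$(\nabla^*p)_{i,j}=p^1_{i-1,j}+p^2_{i,j-1}-p^1_{i,j}-p^2_{i,j},$$
where a term with an index $0$ is zero.

(iii) For positive weights $\omega_x$ indexed by the pixels, put $J_\omega(u)=\sum_x\omega_x|(\nabla u)_x|$, with $|\cdot|$ the Euclidean norm. The discrete total variation $J_d$ is the case $\omega\equiv1$.

## 3. The Set of Minimizers for a Semi-Norm and its Legendre Transform

We start from the standard saddle point conditions. They play the role of the separation argument in [3, Proposition 4.5]; see also [9].

**Lemma 3.1.** *If $a\in D$ and $f\in D(a)+C(a)$, then $S(f)=D(a)\cap(f-C(a))$. In finite dimensions, such an $a$ exists for every $f$.*

*Proof.* For $v\in D$,
$$s(f-v)\ge\langle a,f-v\rangle\ge\langle a,f\rangle-s(a).$$
Both inequalities are equalities exactly when $v\in D(a)\cap(f-C(a))$, and this set is nonempty by assumption.

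In finite dimensions, the minimax theorem gives a saddle point $(a,v)$ of $\langle a,f-v\rangle$ on $D\times D$. Maximality in $a$ means $f-v\in C(a)$, and minimality in $v$ means $v\in D(a)$. ∎

**Proposition 3.2.** *Let $\dim\mathcal X<\infty$. Then $\Delta(s)=\max_{a\in D}\dim L(a)$. If $a\in D$ and $\operatorname{dir}D(a)+\operatorname{span}C(a)=\mathcal X$, then $\dim S(f)=\dim L(a)$ on a nonempty open set of data $f$.*

*Proof.* For $f\in D(a)+C(a)$, Lemma 3.1 gives $\operatorname{dir}S(f)\subset L(a)$. Suppose $f=v+u$ with $v\in\operatorname{ri}D(a)$ and $u\in\operatorname{ri}C(a)$. Then $v+w\in S(f)$ for all small $w\in L(a)$, so equality holds. These data form the relative interior of $D(a)+C(a)$, which is open under the last hypothesis. ∎

**Remark 3.3.** Let $s=J$ or $J_d$, and let $a,f$ be as in Lemma 3.1. Since $\frac1{2\lambda}\|r\|^2\ge\langle a,r\rangle-\frac\lambda2\|a\|^2$, the functional $F_{\lambda,1}$ with datum $f+\lambda a$ is at least $\langle a,f\rangle-s(a)+\frac\lambda2\|a\|^2$. Every pair $(f-v,v)$ with $v\in S(f)$ attains this value. After scaling, the examples of Section 5 therefore also give nonuniqueness for $F_{\lambda,\mu}$, for all $\lambda,\mu>0$.

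## 4. The Projection Problem in Any Dimension

Let $s=\rho$ be a norm on an $n$-dimensional Euclidean space $E$, with closed unit ball $B$. Then $D$ is the polar of $B$. For $a\ne0$, let $F_a$ be the set of maximizers of $\langle a,\cdot\rangle$ on $B$.

If $a$ is interior to $D$, then $C(a)=\{0\}$. If $a\in\partial D$, then $C(a)$ is the cone generated by $F_a$, and $\operatorname{span}F_a\cap a^\perp=\operatorname{dir}F_a$. Both $F_a$ and $D(a)$ are unchanged by positive scaling of $a$, so Proposition 3.2 gives
$$\Delta(\rho)=\max_{a\neq0}\dim\big(\operatorname{dir}F_a\cap\operatorname{dir}D(a)\big).\tag{2}$$
Uniqueness is thus a general position property of the Minkowski sum $B+D$, of the kind studied in [6] and [11, Section 2.3].

### 4.1. Characterization for Polyhedral Norms

Let $B$ be a polytope. We call a pair $(F,G)$ of faces of $B$ *normal* if $F\subset F_a$ for some $a\in G$. A normal pair is *critical* if $\dim G<\dim F$.

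**Theorem 4.1.** *If $B$ is a polytope, then*
$$\Delta(\rho)=\max\{\dim F-\dim G:(F,G)\text{ is a normal pair}\},$$
*and $\dim S(f)=\Delta(\rho)$ on a nonempty open set of data. In particular, the following are equivalent:*

*(i) Problem (1) has a unique minimizer for every $f$.*

*(ii) It has a unique minimizer for a dense set of $f$.*

*(iii) The ball $B$ has no critical pair.*

*Proof.* For $a\ne0$, let $G_a$ be the smallest face of $B$ containing $a/\rho(a)$. Its conjugate face in $D$ is $D(a)$, so $\dim D(a)=n-1-\dim G_a$.

The set $F_a+D(a)$ is the face of $B+D$ exposed by $a$. Write its dimension as $n-1-\kappa(a)$, where $\kappa(a)\ge0$. The dimension formula for a sum of subspaces gives
$$\dim\big(\operatorname{dir}F_a\cap\operatorname{dir}D(a)\big)=\dim F_a-\dim G_a+\kappa(a).\tag{3}$$
If $a\in G$ and $F\subset F_a$, then $G_a\subset G$. Hence (2) and (3) give $\dim F-\dim G\le\Delta(\rho)$.

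Conversely, let $a$ attain the maximum in (2). Choose a facet of $B+D$ containing $F_a+D(a)$, and let $a'\in\partial D$ be its outer normal. A sum maximizes a linear form on $B+D$ only if each summand maximizes it on its own set. Thus $F_a\subset F_{a'}$ and $D(a)\subset D(a')$, so $a'$ also attains the maximum in (2). Since $\kappa(a')=0$, the normal pair $(F_{a'},G_{a'})$ satisfies $\dim F_{a'}-\dim G_{a'}=\Delta(\rho)$.

Finally, $\operatorname{dir}F_{a'}+\operatorname{dir}D(a')=a'^\perp$ and $F_{a'}\not\subset a'^\perp$. Therefore $\operatorname{dir}D(a')+\operatorname{span}C(a')=E$, and Proposition 3.2 provides the open set. ∎

**Remark 4.2.** For $n=2$, a critical pair consists of an edge and a vertex that is an outer normal to it. Since $B=-B$, such a pair exists exactly when $W\neq\emptyset$. This is [3, Theorem 4.8]. For $n=3$, uniqueness fails exactly when a vertex is an outer normal along an edge, or an edge contains an outer normal of a facet.

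### 4.2. A Case where the Planar Criterion Fails: Cross-Polytopes

Let $b_1,\dots,b_m,T$ be positive integers, and set
$$\Sigma=\sum_ib_i,\qquad k_i=b_iT\Sigma^2,\qquad c_i=\frac{k_i}{1+k_i},\qquad h_i=\frac{T\Sigma}{1+k_i}.$$
Then
$$\frac{c_i(1-c_i)}{h_i^2}=\frac{b_i}T,\qquad \frac{c_i(1+c_i)}{h_i^2}=\frac{(1+2k_i)b_i}T>\frac\Sigma T.\tag{4}$$
In $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$, put
$$x_0=e_0,\qquad x_i=c_ie_0+h_ie_i,\qquad B=\operatorname{conv}\{\pm x_0,\dots,\pm x_m\}.$$

**Lemma 4.3.** *This ball has a critical pair if and only if $\sum_{i\in I}b_i=T$ for some $I\subset\{1,\dots,m\}$. Every critical pair satisfies $\dim F=|I|$ and $\dim G=|I|-1$ for such an $I$.*

*Proof.* Let $a=\sum_{i=0}^m\alpha_ix_i$ be scaled so that $\max_i|a\cdot x_i|=1$. Put
$$I=\{i:\alpha_i\ne0\},\qquad R=\{i:|a\cdot x_i|=1\},\qquad t=a\cdot x_0.$$
Then $\dim G_a=|I|-1$ and $\dim F_a=|R|-1$. For $i\ge1$ we have $a\cdot x_i=c_it+h_i^2\alpha_i$ and $|c_it|<1$. Hence $R\setminus\{0\}\subset I$. It follows that $\dim F_a>\dim G_a$ exactly when $0\notin I$ and $R=I\cup\{0\}$.

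Suppose this happens. Replacing $a$ by $-a$ if necessary, take $t=1$. For $i\in I$ we have $\alpha_i=(\sigma_i-c_i)/h_i^2$ with $\sigma_i=\pm1$, and so
$$1=t=\sum_{i\in I}\frac{c_i(\sigma_i-c_i)}{h_i^2}.$$
By (4), a single negative $\sigma_i$ would make the sum negative. Thus all $\sigma_i=1$, and $\sum_{i\in I}b_i=T$.

Every critical pair has $F\subset F_a$ and $G\supset G_a$ for some $a$. Since $\dim F_a-\dim G_a\le1$, it equals $(F_a,G_a)$ and has the stated dimensions.

Conversely, suppose $\sum_{i\in I}b_i=T$, and take $a=\sum_{i\in I}(1-c_i)h_i^{-2}x_i$. By (4), $a\cdot x_i=1$ for $i\in I\cup\{0\}$, while $a\cdot x_i=c_i\in(0,1)$ for the other $i$. So $(F_a,G_a)$ is critical. ∎

**Theorem 4.4.** *Let $n\ge3$.*

*(i) There is a polyhedral norm on $\mathbb R^n$ with $W\ne\emptyset$ for which uniqueness holds.*

*(ii) There is a polyhedral norm on $\mathbb R^n$ with $W=\emptyset$ for which uniqueness fails, and whose critical pairs all have $\dim F=n-1$ and $\dim G=n-2$.*

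*Proof.* (i) For the $l^1$ norm, $(e_1,e_2,e_3)\in W$. The problem separates into coordinates, and its only minimizer is obtained by truncating each $f_i$ to $[-1,1]$, as in [3, Lemma 4.2].

(ii) Use Lemma 4.3 with $m=n-1$, $b_i=i$ and $T=\Sigma$. The only admissible set is $I=\{1,\dots,m\}$. This gives the dimensions of the critical pairs, and nonuniqueness follows from Theorem 4.1.

Put $c_0=1$. The numbers $c_0,\dots,c_m$ are distinct, and $x_i\cdot x_j=c_ic_j$ for $i\neq j$. Also $|x_0|^2=1$, and for $i\ge1$,
$$|x_i|^2=c_i^2+c_i(1-c_i)T/b_i>c_i.$$
So each row of the Gram matrix has distinct positive entries. No vertex is then orthogonal to a difference of two distinct vertices, and $W=\emptyset$. ∎

Part (i) also shows that [3, Lemma 4.6], which is stated in every dimension, must be restricted to the plane.

**Theorem 4.5.** *Given rational vectors $x_i$ spanning $\mathbb R^n$, let $\rho$ have unit ball $\operatorname{conv}\{\pm x_i\}$. Deciding whether Problem (1) has a unique minimizer for every $f$ is coNP-complete, even when the $x_i$ form a basis.*

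*Proof.* The vectors in Lemma 4.3 are computable in polynomial time from $(b_1,\dots,b_m,T)$. Hardness follows from Theorem 4.1 and the NP-completeness of Subset Sum [8].

By the proof of Theorem 4.1, uniqueness fails exactly when $\dim F_a+\dim D(a)\ge n$ for some $a\ne0$, and $a$ can be taken normal to a facet of $B+D$. As a certificate, take $a$, an affinely independent family in $F_a$, and an affinely independent family in $D(a)$, with at least $n+2$ members in total.

The members can be chosen among the vertices of $B$ and $D$, and $a$ solves a linear system formed from differences of such vertices. By Cramer's rule the certificate has polynomial size. It is checked by linear programming and rank computations. ∎

### 4.3. A Case where the Minimizer is Unique: Almost Every Scalar Product

We now allow arbitrary norms. The next lemma adapts the covering method of Ewald, Larman and Rogers [5]. That method is used in [11, Section 2.3] to put two convex bodies in general position by rotating one of them. Here the bodies are polar to each other, and only the scalar product may vary.

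For a compact convex set $A\subset\mathbb R^n$, $n\geq 2$, and $\ell>0$, let $P_\ell(A)$ be the set of pairs $(b,e)$ of unit vectors such that the maximizers of $z\mapsto b\cdot z$ on $A$ include a segment $[x-\ell e,x+\ell e]$.

**Lemma 4.6.** *As $\varepsilon\to0$, the set $P_\ell(A)$ can be covered by $O(\varepsilon^{2-n})$ sets of diameter $O(\varepsilon)$.*

*Proof.* Let $U$ be the closed Euclidean unit ball, let $A'=A+U$, and take $\varepsilon<1/2$. To each $(b,e)\in P_\ell(A)$ attach a midpoint $x$ as above, and set
$$y=x+(1-\varepsilon^2)b,\qquad M=\{m:y\pm m\in A'\}.$$
The symmetric convex set $M$ contains $\ell e$, $\varepsilon^2b$ and $\varepsilon U\cap b^\perp$. Also $|b\cdot m|\le\varepsilon^2$ on $M$. Therefore $y+M$ lies in $A'\setminus(A+(1-3\varepsilon^2)U)$, which has volume $O(\varepsilon^2)$ by Steiner's formula.

Choose a maximal family of pairs $(b_i,e_i)$ whose sets $y_i+\frac15M_i$ are disjoint. It is finite, since these sets have volume bounded below. Moreover,
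$$\sum_i\operatorname{vol}M_i=O(\varepsilon^2).\tag{5}$$

Assign each pair $(b,e)$ to an index $i$ such that $y+m/5=y_i+m_i/5$ for some $m\in M$ and $m_i\in M_i$. Then
$$z:=3y_i-2y=\tfrac12(y_i-m_i)+\tfrac12(y+m)\in A'.$$
Since $y_i=\frac23y+\frac13z$, we get $\frac23M\subset M_i$, and in particular $\frac23\ell e\in M_i$. With $H=\max_{x'\in A}b_i\cdot x'$, the inequality $b_i\cdot z\le H+1$ gives
$$H+1-\tfrac32\varepsilon^2\le b_i\cdot y\le H+(1-\varepsilon^2)\,b\cdot b_i.$$
Hence $|b-b_i|\le2\varepsilon$.

It remains to cover the directions $e$ assigned to $i$. The set $M_i+\varepsilon U$ is contained in $2M_i+[-\varepsilon b_i,\varepsilon b_i]$, which is covered by $O(1/\varepsilon)$ translates of $3M_i$. Its volume is therefore $O(\varepsilon^{-1}\operatorname{vol}M_i)$.

For each assigned direction $e$, this set contains the $\varepsilon$-neighborhood of $[\ell e/3,2\ell e/3]$, whose volume is at least a constant times $\varepsilon^{n-1}$. These neighborhoods are disjoint for directions more than $6\varepsilon/\ell$ apart. A maximal family of directions separated in this way thus has $O(\varepsilon^{-n}\operatorname{vol}M_i)$ members. Summing over $i$ and using (5) proves the lemma. ∎

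**Theorem 4.7.** *Let $\rho$ be any norm on $\mathbb R^n$. For almost every symmetric positive definite matrix $Q$, Problem (1) with the scalar product $\langle x,y\rangle=x\cdot Qy$ has a unique minimizer for every $f$.*

*Proof.* The case $n=1$ follows from (2), so let $n\ge2$. Write $B^\circ$ for the standard polar and $\hat x=x/|x|$. Then $D=Q^{-1}B^\circ$. If uniqueness fails, (2) gives unit vectors $a,w$ and an integer $k$ such that
$$a\cdot Qw=0,\qquad(\widehat{Qa},w)\in P_{1/k}(B),\qquad(a,\widehat{Qw})\in P_{1/k}(B^\circ),\qquad k^{-1}I\le Q\le kI.$$
It suffices to show that these matrices form a null set for each fixed $k$.

By Lemma 4.6, they fall into $O(\varepsilon^{4-2n})$ classes, in each of which $a$, $w$, $\widehat{Qa}$ and $\widehat{Qw}$ vary by $O(\varepsilon)$. Fix a member $(Q_0,a_0,w_0)$ of a class. Choose a $Q_0$-orthonormal basis $g_1,\dots,g_n$ with $g_1$ parallel to $a_0$ and $g_2$ parallel to $w_0$.

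For $Q$ in the class and $i=1,2$, the vector $Qg_i$ is within $O(\varepsilon)$ of the line $\mathbb RQ_0g_i$. Hence
$$g_j\cdot Qg_i=O(\varepsilon)\qquad(i\in\{1,2\},\ j>i).$$
These are $2n-3$ of the coordinates $(g_j\cdot Qg_i)_{i\le j}$ of $Q$. The other coordinates, the change of basis and its inverse are all bounded in terms of $k$. Each class therefore has outer measure $O(\varepsilon^{2n-3})$. The total is $O(\varepsilon)$, and we let $\varepsilon\to0$. ∎

## 5. The Decomposition Problem

### 5.1. The Case of the Discrete Total Variation

For $s=J_\omega$, comparison of support functions gives
$$D=\{\nabla^*p:p\in Y,\ |p_x|\le\omega_x\text{ for all }x\}.$$
For $a\in X$, let $Z(a)=\{x:(\nabla a)_x=0\}$. Let $\Gamma(a)$ be the graph on the pixels that joins each $(i,j)\in Z(a)$ to those of $(i+1,j)$ and $(i,j+1)$ that lie in the grid.

**Lemma 5.1.** *Let $s=J_\omega$ and $a=\nabla^*p$, with $|p_x|\le\omega_x$ for all $x$.*

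*(i) We have $u\in C(a)$ if and only if $p_x\cdot(\nabla u)_x=\omega_x|(\nabla u)_x|$ for all $x$. Consequently, if $w\in\operatorname{span}C(a)$ and $(\nabla w)_x\ne0$, then $p_x=\pm\omega_x(\nabla w)_x/|(\nabla w)_x|$.*

*(ii) We have $\operatorname{dir}D(a)=\{\nabla^*q:q\in Y,\ q=0\text{ off }Z(a)\}$. This is the space of images with sum zero on every component of $\Gamma(a)$.*

*Proof.* Claim (i) is the equality case of the Cauchy–Schwarz inequality in $\langle a,u\rangle=\sum_xp_x\cdot(\nabla u)_x$.

In the same way, for a field with $|q_x|\le\omega_x$, the condition $\nabla^*q\in D(a)$ fixes $q$ off $Z(a)$ and imposes nothing more on $Z(a)$. This gives the formula in (ii). The orthogonal complement of that space consists of the images whose gradient vanishes on $Z(a)$, that is, those constant on each component of $\Gamma(a)$. ∎

**Theorem 5.2.** *Let $s=J_d$.*

*(i) Problem (1) has a unique minimizer for every $f\in X$ if and only if $N\le2$.*

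*(ii) For $N\ge4$, there is a nonempty open set of images $f$ with $\dim S(f)=N-3$.*

*(iii) For $N\ge7$, we have $(N-3)(N-7)/8\le\Delta(J_d)\le N^2$.*

*Proof.* For $N=1$ we have $D=\{0\}$. We treat the other cases in four steps.

**Step 1: uniqueness for $N=2$.** Number the pixels $(1,1),(2,1),(1,2),(2,2)$ as $1,2,3,4$. Let $a=\nabla^*p$, where $p_1=(\alpha,\beta)$, $p_2=(0,\sigma)$ and $p_3=(\tau,0)$ have length at most $1$. Then
$$a=(-\alpha-\beta,\ \alpha-\sigma,\ \beta-\tau,\ \sigma+\tau).$$
Suppose $0\ne w\in L(a)$. Since $w$ has sum zero, $C(a)$ contains a nonconstant image, so $a\ne0$. As $a$ also has sum zero, $\Gamma(a)$ is disconnected.

By Lemma 5.1(ii), $w$ vanishes at isolated pixels. Thus $\Gamma(a)$ has a nontrivial component. Up to transposition, it is $\{2,3,4\}$, $\{1,2,3\}$ or $\{2,4\}$, and the remaining pixels are isolated. We apply Lemma 5.1(i) in each case.

*Component $\{2,3,4\}$.* The equations $a_2=a_3=a_4$ give $\sigma=(2\alpha-\beta)/3$ and $\tau=(2\beta-\alpha)/3$. So $|\sigma|,|\tau|\le\sqrt5/3<1$, which forces $w_2=w_3=w_4$. These values sum to zero and $w_1=0$, so $w=0$.

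*Component $\{1,2,3\}$.* Here $w_4=0$, $\sigma=2\alpha+\beta$ and $\tau=\alpha+2\beta$. Also $(\nabla w)_1\ne0$, so
$$1=\alpha^2+\beta^2=(5\sigma^2+5\tau^2-8\sigma\tau)/9.$$
If $w_2w_3\ne0$, then $|\sigma|=|\tau|=1$ and the right side is $2/9$ or $2$, which is impossible. Otherwise we may assume $w_3=0$ by symmetry. Then $w_2=-w_1$, so $(\alpha,\beta)=\pm(2,1)/\sqrt5$ and $|\sigma|=\sqrt5$, which is also impossible.

*Component $\{2,4\}$.* Here $w_1=w_3=0$ and $w_2=-w_4\ne0$. Thus $\beta=0$ and $|\alpha|=|\sigma|=|\tau|=1$. The equation $a_2=a_4$ gives $\sigma=\alpha=-\tau$. Every $u\in C(a)$ then satisfies
$$\alpha u_1\le\alpha u_2\le\alpha u_4\le\alpha u_3=\alpha u_1,$$
so it is constant, a contradiction.

Hence $L(a)=\{0\}$ for all $a\in D$, and Proposition 3.2 gives uniqueness.

**Step 2: nonuniqueness for $N=3$.** Take
$$p^1=\begin{pmatrix}1&1&1\\1&0&-1\\0&0&0\end{pmatrix},\quad p^2=\begin{pmatrix}0&0&0\\0&1&0\\1&1&0\end{pmatrix},\quad a=\nabla^*p=\begin{pmatrix}-1&-1&-1\\0&0&3\\0&0&0\end{pmatrix}.$$
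The five zeros of $a$ form one component of $\Gamma(a)$. By Lemma 5.1,
$$\begin{pmatrix}0&0&0\\t&t&1\\t&t&t'\end{pmatrix}\in C(a)\quad(0\le t\le t'\le1),\qquad\text{and hence}\qquad\begin{pmatrix}0&0&0\\1&1&0\\1&1&-4\end{pmatrix}\in L(a).$$
So $\Delta(J_d)\ge1$.

**Step 3: proof of (ii), which also completes (i).** Put $p_{i,j}=(i/(N-1),0)$ for $i<N$, and $p_{N,j}=(0,1)$ for $j<N$. Then $a=\nabla^*p$ equals $-1/(N-1)$ on the first $N-1$ rows, and its last row is $(0,1,\dots,1,2)$. The components of $\Gamma(a)$ are the four level sets of $a$.

The cone $C(a)$ consists of the images that equal a constant $c$ on the first $N-1$ rows and satisfy $c\le u_{N,1}\le\dots\le u_{N,N}$. Its span has dimension $N+1$ and contains the indicators of the four components. Therefore $\dim L(a)=N-3$ and $\operatorname{dir}D(a)+\operatorname{span}C(a)=X$. Proposition 3.2 gives (ii).

**Step 4: proof of (iii).** The upper bound is $\dim X$. For the lower bound, let $u^0_{i,j}=\lceil(i+j)/4\rceil$, and call the residue of $i+j$ modulo $4$ the *type* of $(i,j)$. Thus $\nabla u^0$ vanishes off type $0$. Let $P$ be the set of pixels of type $0$ in $[2,N-2]^2$ with both coordinates even. Define $p$ by:

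- $p=\nabla u^0/|\nabla u^0|$ wherever $\nabla u^0\ne0$;
- $p=(\sqrt2-1)(1,1)$ at pixels of type $1$ with $i,j<N$;
- $p=(3/\sqrt2-2)(1,1)$ at pixels of type $2$ with $i,j<N$;
- $p_{i-1,j}=(1,0)$ and $p_{i,j-1}=(0,1)$ for $(i,j)\in P$;
- $p=0$ elsewhere.

The pixels in the fourth item have type $3$ and are distinct by parity. So $p$ is well defined, and $|p|\le1$. Put $a=\nabla^*p$. By Lemma 5.1(i), $C(a)$ contains $u^0$ and $u^0+1_{\{x\}}$ for each $x\in P$. Its span therefore contains every image supported in $P$.

The formula for $\nabla^*$ gives $a=2-\sqrt2$ on $P$ and on all pixels of types $1$ and $2$ in $[2,N-1]^2$. Hence $Z(a)$ contains $P$ and all pixels of type $1$ in $[2,N-2]^2$. Consecutive points of $P$ on an antidiagonal are thus joined in $\Gamma(a)$ by the path
$$(i,j),\ (i+1,j),\ (i+2,j),\ (i+2,j-1),\ (i+2,j-2).$$
So $L(a)$ contains every image supported in $P$ with sum zero on each antidiagonal.

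With $m=\lfloor N/2\rfloor-1$, the set $P$ has $\lceil m^2/2\rceil$ points on $m$ antidiagonals. This gives
$$\dim L(a)\ge m(m-2)/2\ge(N-3)(N-7)/8.\qquad∎$$

### 5.2. A Case where the Minimizer is Unique: Generic Pixel Weights

**Theorem 5.3.** *For every $N$, there is an open set of full measure in $(0,\infty)^{N\times N}$ such that, for each $\omega$ in this set, Problem (1) with $s=J_\omega$ has a unique minimizer for every $f$.*

*Proof.* Suppose uniqueness fails for $\omega$. Take $a=\nabla^*p$ as in Lemma 5.1 and $0\ne w\in L(a)$. Put $Z=Z(a)$ and $P=\{x:(\nabla w)_x\ne0\}$. The set $P$ is nonempty because $w$ has sum zero. On $P$ we have $p_x=\sigma_x\omega_x(\nabla w)_x/|(\nabla w)_x|$ for some signs $\sigma_x$. Define
$$V=\{g=\nabla^*q:\ q=0\text{ off }Z,\ \nabla g=0\text{ off }P\},\qquad\Phi_\omega(g)=\sum_{x\in P}\sigma_x\omega_x|(\nabla g)_x|.$$
The function $\Phi_\omega$ is smooth on the open subset $V'$ of $V$ on which $(\nabla g)_x\ne0$ for all $x\in P$. Since $V\subset\operatorname{dir}D(a)$,
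$$d\Phi_\omega(w)g=\langle a,g\rangle=0\qquad(g\in V).$$
Thus $w$ is a critical point of $\Phi_\omega$ on $V'$.

There are finitely many triples $(Z,P,\sigma)$. Fix one, and let $\mathcal N$ be the set of $\omega$ for which $\Phi_\omega$ has a critical point on $V'$. This set is semialgebraic by the Tarski–Seidenberg theorem.

Fix $x_0\in P$ and all weights except $\omega_{x_0}$. The smooth function
$$\Psi(g)=\omega_{x_0}-\sigma_{x_0}\Phi_\omega(g)/|(\nabla g)_{x_0}|$$
on $V'$ does not depend on $\omega_{x_0}$. By homogeneity, $\Phi_\omega$ vanishes at its critical points. Hence $\omega\in\mathcal N$ implies that $\omega_{x_0}$ is a critical value of $\Psi$.

By the theorems of Sard and Fubini, $\mathcal N$ is null. The closure of a null semialgebraic set is null, so we may take the complement of these finitely many closures. ∎

### 5.3. The Case of the Continuous Total Variation

The construction below calibrates a nested family of convex sets by a single vector field. This technique is familiar from the theory of calibrable sets [1].

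**Theorem 5.4.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be any nonempty open set, and let $s=J$ on $L^2(\Omega)$. There is a bounded, compactly supported $f$ for which the infimum in (1) is finite and $S(f)$ is infinite-dimensional.*

*Proof.* Call a vector field $z$ *admissible* if it has compact support in $\Omega$, satisfies $|z|\le1$, and has bounded distributional divergence. Mollification gives two facts about such a field. First, $\operatorname{div}z\in D$. Second, if $A\Subset\Omega$ is a $C^1$ domain and $z$ is continuous at each point of $\partial A$, then $\int_A\operatorname{div}z=\int_{\partial A}z\cdot\nu$. This equals $J(1_A)$ when $z$ is the outer normal $\nu$ on $\partial A$.

Write points as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $r$ be the distance to $[0,3]\times\{0\}$. The dilation $u\mapsto\lambda^{-1}u(\cdot/\lambda)$ multiplies both $J$ and the scalar product by $\lambda^{n-2}$, so it maps minimizers to minimizers. We may therefore assume $\{r\le3\}\subset\Omega$.

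For $|y|\le1$, put $h=\sqrt{1-|y|^2}$ and $\zeta=x-h$. Consider the nested $C^1$ domains
$$E_t=\{|y|<1,\ -h<x<t+h\},\qquad0\le t\le3.$$
Here $E_0$ is the unit ball and $E_3=\{r<1\}$.

**Step 1: the element $a$.** Let $g$ equal $-\alpha/\delta$ on $(1,1+\delta)$, $\beta/\delta$ on $(1+\delta,1+2\delta)$, and $0$ beyond. For $m\in\{n-2,n-1\}$, put
$$\psi_m(r)=r^{-m}\Big(1+\int_1^rg(t)t^m\,dt\Big).$$
Both functions vanish for $r\ge1+2\delta$ provided that, with $k(t)=(1+\delta t)^{n-2}$,
$$\alpha\int_0^1k\,dt-\beta\int_1^2k\,dt=1,\qquad\alpha\int_0^1tk\,dt-\beta\int_1^2tk\,dt=0.$$
At $\delta=0$ this system is invertible, with solution $(3/2,1/2)$. Fix a small $\delta\in(0,1/2)$ and the corresponding solution $\alpha,\beta>0$. Then $r^m\psi_m$ decreases from $1$ to a value near $-1/2$ and then increases to $0$. In particular, $|\psi_m|\le1$.

Define
$$z=\begin{cases}(x,y)&\text{on }E_0,\\(h,y)&\text{on }E_3\setminus E_0,\\\psi_m(r)\nabla r&\text{off }E_3,\end{cases}$$
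where $m=n-2$ for $0<x<3$ and $m=n-1$ otherwise. With this choice, $\operatorname{div}\nabla r=m/r$.

The field $z$ is piecewise $W^{1,1}$. It is continuous except across $x=0$ and $x=3$ outside $\overline{E_3}$, where its normal component is zero. So $z$ is admissible. Its divergence is $n$, $n-1$ and $g(r)$ in the three regions, that is,
$$a:=\operatorname{div}z=1_{E_0}+\Big(n-1+\frac\alpha\delta\Big)1_{E_3}-\frac{\alpha+\beta}\delta1_{\{r<1+\delta\}}+\frac\beta\delta1_{\{r<1+2\delta\}}\in D.\tag{6}$$

**Step 2: elements of $C(a)$.** The field $z$ is the outer normal on every $\partial E_t$, so $\langle a,1_{E_t}\rangle=J(1_{E_t})$. For a continuous $\gamma\ge0$, put $u_\gamma=\int_0^3\gamma(t)1_{E_t}\,dt$. Then
$$J(u_\gamma)\le\int_0^3\gamma(t)J(1_{E_t})\,dt=\langle a,u_\gamma\rangle\le J(u_\gamma).$$
Hence $u_\gamma\in C(a)$.

**Step 3: elements of $D(a)$.** Choose a smooth $\theta:[0,3]\to[0,1]$ with $\theta(0)=\theta(3)=1$ and $\theta=0$ on $[1,2]$. Choose a smooth $\eta:[1,\infty)\to[-1,1]$ that vanishes for $r\ge2$ and satisfies $\eta(1)=\eta(1+2\delta)=1$ and $\eta(1+\delta)=-1$. Set
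$$q=\begin{cases}(x,y)&\text{on }E_0,\\(\theta(\zeta)h,y)&\text{on }E_3\setminus E_0,\\\eta(r)\nabla r&\text{off }E_3.\end{cases}$$
This field is continuous and admissible. On the boundary of each of the four sets in (6), it equals the outer normal times the sign of the corresponding coefficient.

Let $\varphi\in C_c^\infty(1,2)$ satisfy $|\varphi|,|\varphi'|,|\varphi''|\le1/(n+2)$. On $E_3\setminus E_0$, define
$$\xi=\Big(\frac{n+1}2h^2\varphi(\zeta)+\frac12|y|^2h\,\varphi'(\zeta),\ \ -\frac12h^2\varphi'(\zeta)\,y\Big),$$
and let $\xi=0$ elsewhere. This field is continuous, belongs to $W^{1,1}$, and vanishes on the four boundaries. Since $\nabla_y\zeta=y/h$, the terms in $\varphi''$ cancel in its divergence, and on $E_3\setminus E_0$,
$$\operatorname{div}\xi=\Big(\frac{n+1}2h^2-\frac{n-1}2h^2+|y|^2\Big)\varphi'(\zeta)=\varphi'(\zeta).$$

Where $\xi\ne0$ we have $q=(0,y)$, and therefore
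$$|q+\xi|^2\le\frac{h^2}4+|y|^2\Big(1+\frac{h^2}8\Big)^2\le|y|^2+h^2=1.$$
So $q+\xi$ is admissible, and
$$v_\varphi:=\operatorname{div}(q+\xi)=\operatorname{div}q+\varphi'(\zeta)1_{E_3\setminus E_0}\in D.$$
Writing (6) as $a=\sum_ic_i1_{A_i}$, we obtain $\langle a,v_\varphi\rangle=\sum_i|c_i|J(1_{A_i})\ge J(a)$. Thus $v_\varphi\in D(a)$.

**Step 4: the datum.** Let $f=u_1+\operatorname{div}q$, where $u_1$ corresponds to $\gamma\equiv1$. This function is bounded and compactly supported.

We have $u_\gamma=\int_0^3\gamma$ on $E_0$ and $u_\gamma=\int_\zeta^3\gamma$ on $E_3\setminus E_0$. It follows that
$$f-v_\varphi=u_{1+\varphi''}\in C(a).$$
By Lemma 3.1, the infimum is finite and every $v_\varphi$ belongs to $S(f)$. The linear map $\varphi\mapsto v_\varphi-\operatorname{div}q$ is injective, so $S(f)$ is infinite-dimensional. ∎
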